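# Learning Nondeterministic Real-Time Automata with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

An, Zhan, Zhan and Zhang learn the canonical residual automaton of a real-time language with $O(n^2+m\kappa n)$ equivalence queries and $O(nh^2(n^2+m\kappa n)^2)$ membership queries. Here $n$ counts the locations of the minimal deterministic automaton, $m$ counts the actions, $\kappa$ is the largest guard constant, and $h$ bounds the length of counterexamples. We learn the same automaton with $O(s\log s)$ equivalence queries and $O(sb\log^3(sb)+s\log\kappa+n^{\varepsilon})$ membership queries, for any fixed $\varepsilon>0$, using hypotheses of size polynomial in $n$ and $s$. The parameter $s$ is the size of a smallest nondeterministic real-time automaton (NRTA) for the target, residual or not. The parameter $b\le n$, which we call breadth, is the order of the largest identity or complemented identity submatrix of the membership matrix. Both can be logarithmic in $n$, and the term $n^\varepsilon$ disappears if an upper bound on $n$ is supplied. We also prove that $\Omega(sb/\log^4 b+s\log\kappa)$ queries are necessary, even with arbitrary NRTAs of nearly exponential size as hypotheses. The bounds count queries; the main learner does not run in polynomial time.

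Additional Key Words and Phrases: active learning, nondeterministic real-time automata, residual automata, query complexity

## 1 INTRODUCTION

Active learning reconstructs a model of a system by questioning a teacher. In Angluin's framework [4], the learner may test a single word with a membership query, or propose an automaton with an equivalence query and receive a counterexample if it is wrong. The usual measure of cost is the number of queries.

Real-time automata [12] describe systems whose behaviour depends on the delays between consecutive actions. A nondeterministic real-time automaton (NRTA) can be exponentially smaller than every equivalent deterministic one (DRTA). For this reason An et al. [1] introduced residual real-time automata (RRTAs) and an algorithm, NRTALearning, that learns the canonical RRTA of a language. Their main theorem [1, Theorems 5.16 and 5.17], however, does not reflect the succinctness of the result. Its bounds have degree two and five in the size $n$ of the minimal DRTA. They also grow polynomially with $\kappa$, hence exponentially with the length of the guard constants.

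We show that the cost is governed by two other quantities, the size $s$ of a smallest NRTA and the *breadth* $b$ of the language. The breadth is at most $n$, and it is also at most the number of locations that NRTAs need for the language and for its complement. The comparison is as follows.

| Learner | Equivalence queries | Membership queries |
|---|---|---|
| NRTALearning [1] | $O(n^2+m\kappa n)$ | $O(nh^2(n^2+m\kappa n)^2)$ |
| Extended-NL\* [1], $\kappa$ known | $O(n^2)$ | $O(hm\kappa n^3)$ |
| DFA learning [24] over regions, $\kappa$ known | $n$ | $O(m\kappa n^2+n\log h)$ |
| **Theorem 5.5** | $O(s\log s)$ | $O(sb\log^3(sb)+s\log\kappa+n^\varepsilon)$ |
| **Theorem 5.5**, a bound on $n$ known | $O(s\log s)$ | $O(sb\log^3(sb)+s\log\kappa)$ |

Since $s=O(m\kappa n)$ and $b\le n$, the new bound on the total number of queries is never worse than that of NRTALearning. The equivalence bound alone is at worst a logarithmic factor larger. Both bounds can be exponentially smaller (Section 5.5).

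The size of hypotheses matters in such a statement. If it is unlimited, one can simply submit the majority vote of all consistent automata [22], whose description may be enormous. The difficulty is to keep the hypotheses polynomial in $n$ and $s$ while asking far fewer than $n$ queries.

The paper makes the following contributions.

- It proves that a nearly unanimous vote among languages of small breadth has few residuals. The level of agreement required does not depend on the number of residuals.
- It gives a learner for canonical RRTAs with the bounds above.
- It proves a lower bound that matches the last row of the table up to factors polylogarithmic in $sb$.

*Related work.* NRTALearning builds on residual finite automata [11], their learner NL\* [8], and a learner for DRTAs [2]. Kinoshita and Waga [20] recently treated alternating real-time automata, with a query bound exponential in $n$. Doveri et al. [13] learn canonical deterministic one-clock automata.

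Real-time automata are also symbolic automata with interval guards. Learners exist for deterministic [7, 15, 23] and residual [10] symbolic automata. Those of [7, 10, 15] can depend on the constants through their bit length only, but their bounds are polynomials of degree at least two in $n$. Our treatment of guards adapts alphabet refinement [19, 23] and binary search for guard boundaries, as used in [10].

The closest work in method is that of Chase and Freitag [9], which continues the study of halving with certificates [17, 18]. They obtain bounds for DFAs that are independent of $h$, also without a guarantee on running time. Their bounds multiply the Littlestone dimension by a certificate size quadratic in $n$. Theorem 3.4 lets us replace this quadratic factor by $O(b\log b)$. Breadth is a variant of the star number of Hanneke and Yang [16], applied to the family of residuals, and Lemma 3.3 is the usual splitting argument for such parameters [16, 17].

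Our lower bound uses approximate fingerprints [5], secret key words [3], acceptance of inconsistently repeated inputs [6], and linear hashing and cut-and-paste arguments for equality [21]. We combine them so that the costs $s$ and $b$ multiply.

*Organization.* Section 2 fixes notation. Section 3 studies breadth and majority votes, and Section 4 deals with guards. Section 5 presents and analyses the learner. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 PRELIMINARIES

We write $[u]=\{1,\dots,u\}$ and $\log x=\max\{1,\log_2x\}$. A language $L$ is identified with its characteristic function. Its *residuals* are the languages $u^{-1}L=\{v\mid uv\in L\}$.

Let $\Sigma=\{\sigma_1,\dots,\sigma_m\}$ be the set of actions. A *timed word* is a finite sequence of pairs $(\sigma,\tau)\in\Sigma\times\mathbb R_{\ge0}$.

**Definition 2.1 (NRTA).** An NRTA is a tuple $\mathcal A=(Q,\Sigma,\Delta,Q_0,F)$ with finitely many locations $Q$, initial locations $Q_0$, accepting locations $F$, and finitely many transitions $(q,\sigma,I,q')\in\Delta$. The guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and the transition reads every $(\sigma,\tau)$ with $\tau\in I$. A timed word is accepted if some path from $Q_0$ to $F$ reads it. The *size* of $\mathcal A$ is $|\Sigma|+|Q|+|\Delta|$.

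The languages of NRTAs are the *real-time languages*. An NRTA for $L$ is an *RRTA* if the language accepted from each location is a residual of $L$. A residual is *prime* if it differs from the union of the residuals strictly contained in it.

We use two facts [1, Theorems 3.7 and 4.6].

1. The minimal complete DRTA of $L$ has one location per residual.
2. $L$ is recognized by its *canonical RRTA*, whose locations are the prime residuals. A location $\rho$ is initial if $\rho\subseteq L$ and accepting if $\epsilon\in\rho$. It leads to $\rho'$ on $(\sigma,\tau)$ if $\rho'\subseteq(\sigma,\tau)^{-1}\rho$. Adjacent guards are merged.

For the target $L$, let $n$ be the number of residuals, $s$ the least size of an NRTA, and $\kappa\ge1$ a bound on the finite constants of the minimal DRTA. Unless stated otherwise, the learner knows only $\Sigma$. Hypotheses are NRTAs, counterexamples are arbitrary, and learning ends with a successful equivalence query.

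No guard separates two delays in the same region $\{c\}$ or $(c,c+1)$, where $c\in\mathbb N$. We number these regions $2c$ and $2c+1$, and treat timed words as words over the *letters* $\Sigma\times\mathbb N$. In a query, the letter $(\sigma,x)$ is represented by $(\sigma,x/2)$. Guards are then exactly the intervals of $\mathbb N$.

## 3 BREADTH AND MAJORITY LANGUAGES

This section applies to languages over any alphabet.

**Definition 3.1 (Breadth).** A *pattern of order $e$* in $L$ consists of words $u_1,\dots,u_e$ and $v_1,\dots,v_e$ that satisfy one of the conditions

$$\forall i,j:\ u_iv_j\in L\iff i=j,\qquad\qquad \forall i,j:\ u_iv_j\in L\iff i\ne j .$$

The *breadth* $b(L)\ge1$ is the supremum of the orders of patterns in $L$. We write $b$ for the breadth of the target.

**Lemma 3.2.** *We have $b\le n$. If $L$ and its complement have NRTAs with $N$ and $\bar N$ locations, then $b\le\max\{N,\bar N\}$.*

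*Proof.* The words $u_i$ of a pattern have distinct residuals, which gives the first claim. The second is the fooling set argument [14]. For a pattern of the first kind, fix an accepting path for each $u_iv_i$. The locations reached after the prefixes $u_i$ are distinct, since otherwise some $u_iv_j$ with $i\neq j$ would be accepted. For a pattern of the second kind, argue with the complement. □

Small breadth guarantees that residuals can be separated evenly.

**Lemma 3.3.** *Let $b(M)\le\beta$, and let $U$ be a finite set of at least two words with distinct residuals in $M$. There is a word $v$ such that $\{u\in U\mid uv\in M\}$ and its complement in $U$ both have at least $|U|/(4\beta)$ elements.*

*Proof.* For each $v$, let $\mu(v)$ be a most frequent value of $M(uv)$ over $u\in U$. Put $D_v=\{u\in U\mid M(uv)\ne\mu(v)\}$, so that $|D_v|\le|U|/2$. As the residuals are distinct, at most one element of $U$ lies in no $D_v$.

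Choose a minimal family $D_{v_1},\dots,D_{v_e}$ that covers $\bigcup_vD_v$. By minimality, each $D_{v_i}$ contains a word $u_i$ lying in no other member. Thus $M(u_iv_j)\neq\mu(v_j)$ exactly when $i=j$. The indices with $\mu(v_i)=0$ form a pattern of the first kind, and the others form a pattern of the second kind. Hence $e\le2\beta$, and some $D_{v_i}$ has at least $(|U|-1)/(2\beta)\ge|U|/(4\beta)$ elements. □

The next theorem will bound the size of our hypotheses. Its assumption on $j$ does not involve $\nu$.

**Theorem 3.4 (Majority theorem).** *Let $V$ be a nonempty finite multiset of languages, each with breadth at most $\beta\in\mathbb N$ and with at most $\nu$ residuals. Let $j\ge1$ be an integer with $32j\beta\le2^j$. Suppose that on every word, at most a fraction $2^{-j}$ of $V$ disagrees with the language $M$. Then $M$ has at most $4\nu^2$ residuals.*

*Proof.* Put $\delta=2^{-j}$. We first show that $b(M)\le2\beta$. Otherwise $M$ has a pattern of order $2\beta+1\le3\beta$. By averaging, some $C\in V$ disagrees with $M$ on at most $9\beta^2\delta<\beta$ of its entries. For each such entry $u_iv_{i'}$, delete the index $i$. More than $\beta$ indices remain, and they form a pattern in $C$. This is a contradiction.

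Now let $U$ be a set of $y\ge2$ words with distinct residuals in $M$. Applying Lemma 3.3 recursively gives a binary decision tree whose leaves are the elements of $U$. Each inner node carries a suffix $v$ and sends $u$ to the child indicated by $M(uv)$. A child receives at most a fraction $1-1/(8\beta)$ of the words of its parent. The depth is therefore at most
$$T=8\beta\ln y .$$

For $C\in V$ and $u\in U$, let $E_C(u)\subseteq[\lfloor T\rfloor]$ be the set of positions on the path of $u$ whose suffix $v$ satisfies $C(uv)\ne M(uv)$. The path does not depend on $C$, so the average of $|E_C(u)|$ over $C$ is at most $\delta T$. Fix a $C$ for which the average over $u$ is at most $\delta T$. With $p=2\delta$, at least $y/2$ words $u$ satisfy $|E_C(u)|\le pT$.

The pair $(u^{-1}C,E_C(u))$ determines $u$: descend from the root, answer each test by $u^{-1}C$, and invert the answers at the positions in $E_C(u)$. The first component has at most $\nu$ values. For the words just selected, the number of values of the second is at most
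$$\sum_{e\le pT}\binom{\lfloor T\rfloor}{e}\le p^{-pT}(1+p)^T\le\exp\bigl(pT(1+\ln(1/p))\bigr)\le\exp(pTj)=y^{16\beta j\delta}\le\sqrt y .$$
Hence $y/2\le\nu\sqrt y$, that is, $y\le4\nu^2$. □

## 4 BREAKPOINTS OF REAL-TIME LANGUAGES

The learner will work over a finite alphabet that grows as guard boundaries are discovered.

**Definition 4.1 (Breakpoint).** A letter $(\sigma,x)$ is a *breakpoint* of $L$ if $x=0$, or if $L(u(\sigma,x-1)v)\ne L(u(\sigma,x)v)$ for some words $u,v$. Let $K$ be the number of breakpoints.

If $(\sigma,x)$ is a breakpoint with $x>0$, every NRTA for $L$ has a $\sigma$-guard containing exactly one of $x-1$ and $x$. Hence $x\le2\kappa+1$, and
$$K\le\min\{2s,\ m(2\kappa+2)\}.$$
Cutting the guards of the minimal DRTA at the breakpoints shows that $s=O(nK)=O(m\kappa n)$.

Let $B$ be a finite set of letters containing every $(\sigma,0)$. The *rounding* $\lfloor w\rfloor_B$ replaces each letter $(\sigma,x)$ of $w$ by the letter $(\sigma,x')\in B$ with the largest $x'\le x$. If $B$ contains all breakpoints, then $L(\lfloor w\rfloor_B)=L(w)$, as one sees by lowering the letters one step at a time.

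For a regular language $M\subseteq B^*$, put $M^\uparrow=\{w\mid\lfloor w\rfloor_B\in M\}$. A DFA for $M$ becomes a DRTA for $M^\uparrow$ when each letter is replaced by the interval of letters that round to it.

**Lemma 4.2.** *Given a word $w$ with known values $L(w)\ne L(\lfloor w\rfloor_B)$, one can find a breakpoint outside $B$ with $O(\log(m\kappa))$ membership queries, without knowing $\kappa$.*

*Proof.* Give the letter $(\sigma_p,x)$ the index $mx+p-1$. Let $B_\theta$ consist of $B$ and all letters of index less than $\theta$, and put $w_\theta=\lfloor w\rfloor_{B_\theta}$. Then $L(w_0)\neq L(w)$, whereas $L(w_\theta)=L(w)$ for all $\theta\ge m(2\kappa+2)$. Try $\theta=1,2,4,\dots$ until $L(w_\theta)=L(w)$, and then bisect. This finds a $\theta$ with $L(w_\theta)\ne L(w_{\theta+1})$ within the stated number of queries.

Let $(\sigma,x)$ have index $\theta$. It is not in $B$, because $w_\theta\neq w_{\theta+1}$. So $x\ge1$ and $(\sigma,x-1)\in B_\theta$. Consequently $w_{\theta+1}$ arises from $w_\theta$ by changing some occurrences of $(\sigma,x-1)$ into $(\sigma,x)$. If these changes are made one at a time, one of them changes membership. Thus $(\sigma,x)$ is a breakpoint. □

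The search runs over delay values and not over positions of $w$, so its cost is independent of $|w|$.

## 5 LEARNING THE CANONICAL RRTA

The learner stores a list $B$ of breakpoints in order of discovery, and a set $Z$ of words over $B$ labelled by their membership in $L$.

### 5.1 Candidates and version spaces

Our candidates contain no guard constants. They record only the relative order of the breakpoints.

**Definition 5.1 (Candidate).** A *candidate of order $u\ge2$* consists of sets $Q_0,F\subseteq[u]$, a set of at most $u$ quadruples in $[u]^4$, and a map $\pi:[u]\to[u]$. If $|B|\le u$, it defines an NFA over $B$ with states $[u]$, initial states $Q_0$ and accepting states $F$. The $p$-th letter of $B$ leads from $q$ to $q'$ if some quadruple $(q,y,y',q')$ satisfies $y\le\pi(p)\le y'$. We write $L_C\subseteq B^*$ for the language of a candidate $C$.

There are at most $4^u(u^4+1)^uu^u\le u^{8u}$ candidates of order $u$.

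**Lemma 5.2.** *For every list $B$ of distinct breakpoints and every $u\ge2s$, some candidate of order $u$ has the language $L\cap B^*$. This language has breadth at most $b$ and at most $n$ residuals over $B$.*

*Proof.* We have $|B|\le K\le u$. Sort $B$ by action and then by region, and let $\pi(p)$ be the rank of the $p$-th letter of the list. The other values of $\pi$ are arbitrary. Take an NRTA of size $s$ for $L$ and number its locations within $[u]$. Each transition reads an interval of ranks, so it gives one quadruple, or none if that interval is empty. The resulting candidate accepts $L\cap B^*$.

A pattern over $B$ is a pattern in $L$, and words separated by a suffix over $B$ have different residuals in $L$. This gives the last claim. □

Fix $\varepsilon>0$ and an integer $c>1/\varepsilon$. For $i,j\ge1$, put $\nu_{i,j}=\nu$ if a bound $\nu\ge n$ is supplied, and $\nu_{i,j}=2^{c(i+j)}$ otherwise. We use two kinds of *version space*.

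- $V_i$ is the set of candidates of order $2^i$ that agree with $Z$. It is empty if $2^i<|B|$.
- $V_{i,j}$ is the set of $C\in V_i$ such that $32j\cdot b(L_C)\le2^j$ and $L_C$ has at most $\nu_{i,j}$ residuals over $B$.

For the analysis, let $i^*=\lceil\log_2 2s\rceil$, and let $j^*$ be the least $j\ge1$ with $32jb\le2^j$. Then $2^{j^*}=O(b\log b)$. Put $J=i^*+j^*$ if $\nu$ is supplied, and $J=\max\{i^*+j^*,\lceil(\log_2n)/c\rceil\}$ otherwise.

**Lemma 5.3.** *No version space gains an element when $Z$ or $B$ is extended. The spaces $V_{i^*}$ and $V_{i^*,J-i^*}$ are never empty.*

*Proof.* Extending $Z$ adds constraints. Appending a letter to $B$ leaves the behaviour of a candidate on the old words unchanged, so it decreases neither its breadth nor its number of residuals. This proves the first claim.

The candidate of Lemma 5.2 with $u=2^{i^*}$ agrees with $Z$. It lies in $V_{i^*,J-i^*}$ because $2^j/j$ is nondecreasing on the positive integers, $J-i^*\ge j^*$, and $\nu_{i^*,J-i^*}\ge n$. □

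### 5.2 Constructing a hypothesis

In each round the learner selects a nonempty $V_{i,j}$ with $i+j$ least, and the nonempty $V_g$ with $g$ least. Let $M\subseteq B^*$ be the set of words accepted by more than half of $V_{i,j}$. A hypothesis is submitted only if two conditions hold.

- **Agreement:** on every word, at most a fraction $2^{-j}$ of $V_{i,j}$ disagrees with $M$.
- **Support:** on every word, fewer than half of the members of $V_g$ disagree with $M$.

Agreement makes the hypothesis small, and support makes its refutation informative.

All these steps are effective. The membership matrix of a regular language has finitely many distinct rows and columns, so its breadth is computable. Determinize the candidates in $V_{i,j}\cup V_g$ and form their product. The state reached by a word determines every vote on that word. Inspecting the reachable states therefore decides both conditions, yields a violating word if there is one, and gives a DFA for $M$. The canonical RRTA of $M^\uparrow$ is computable from this DFA by inclusion tests.

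### 5.3 Learning algorithm, correctness and complexity analysis

**Algorithm 1: MajorityRRTA**

```
 1  B ← the list of all letters (σ,0);  Z ← ∅
 2  loop
 3      compute i, j, g and M as in Section 5.2
 4      if a word w violates Agreement then
 5          query w and record it in Z
 6      else if a word w violates Support then
 7          query w and record it in Z
 8      else
 9          submit the canonical RRTA H of M↑
10          if the teacher accepts H then return H
11          w ← the counterexample;  w' ← the rounding of w to B
12          query w' and record it in Z
13          if L(w') ≠ L(w) then
14              append to B the breakpoint found by Lemma 4.2
```

The value $L(w)$ in line 13 is known, since $w$ is a counterexample.

**Theorem 5.4 (Correctness and termination).** *For every real-time language $L$, Algorithm 1 halts, and its output is the canonical RRTA of $L$.*

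*Proof.* By Lemma 4.2, the list $B$ contains only breakpoints. By Lemma 5.3, line 3 is therefore always possible. Each hypothesis is the canonical RRTA of its own language, so an accepted hypothesis is that of $L$. Termination follows from the count of rounds in the next proof. □

**Theorem 5.5 (Complexity).** *Algorithm 1 asks $O(s\log s)$ equivalence queries. Moreover:*

1. *Without prior knowledge, it asks $O(sb\log^3(sb)+s\log\kappa+n^\varepsilon)$ membership queries, and every hypothesis has $O(n^2+(sb\log b)^{2c})$ locations.*
2. *Given any $\nu\ge n$, it asks $O(sb\log^3(sb)+s\log\kappa)$ membership queries, and every hypothesis has at most $4\nu^2$ locations.*

*Proof.* By Lemma 5.3, every round has $g\le i^*$ and $i+j\le J$. Call a round *halving* if it removes at least half of $V_g$. Call it *shrinking* if it removes at least a fraction $2^{-j}$ of $V_{i,j}$. We claim that every round that does not return is halving or shrinking, or adds a breakpoint.

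- In line 5, each answer is contradicted by more than a fraction $2^{-j}$ of $V_{i,j}$. The round is shrinking.
- In line 7, the round is halving if $L(w)=M(w)$. Otherwise Agreement implies that it removes at least a fraction $1-2^{-j}\ge2^{-j}$ of $V_{i,j}$, so it is shrinking.
- Suppose that line 12 is reached and no breakpoint is added. Then $L(w')=L(w)\neq M^\uparrow(w)=M(w')$. By Support, the round is halving.

The space $V_g$ has at most $2^{8g2^g}$ elements and never grows. The number of halving rounds is thus at most
$$\sum_{g\le i^*}(8g2^g+1)=O(s\log s).$$
At most $K\le2s$ rounds add a breakpoint. Every unsuccessful equivalence query belongs to a round of one of these two kinds, which proves the bound on equivalence queries.

Similarly, a fixed pair $(i,j)$ has at most $8i2^{i+j}+1$ shrinking rounds before $V_{i,j}$ is empty. Summing over $i+j\le J$ gives $O(J^22^J)$ shrinking rounds. Each round asks at most one membership query outside line 14. Line 14 costs $O(K\log(m\kappa))$ queries in total, which is $O(s\log s+s\log\kappa)$ because $m\le s$. The number of membership queries is therefore
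$$O(J^22^J+s\log s+s\log\kappa).$$
In case 1 we have $2^J=O(sb\log b+n^{1/c})$, and in case 2 we have $2^J=O(sb\log b)$. Since $1/c<\varepsilon$, both bounds follow.

Finally, Agreement holds in line 9. Apply Theorem 3.4 to the languages of $V_{i,j}$ with $\beta=\lfloor2^j/(32j)\rfloor$. It shows that $M$, and hence $M^\uparrow$, has at most $4\nu_{i,j}^2$ residuals. The locations of $H$ are among these residuals. In case 1, $\nu_{i,j}\le2^{cJ}$, and in case 2, $\nu_{i,j}=\nu$. □

A hypothesis has at most $K\le 2s$ transitions between any two locations. Its whole size is therefore polynomial in $n$ and $s$ in case 1, and in $\nu$ and $s$ in case 2.

### 5.4 A polynomial-time variant

Algorithm 1 enumerates its candidates. If polynomial time is required, a routine combination of Lemma 4.2 with the method of Rivest and Schapire [24] still improves both bounds of [1, Theorem 5.17].

**Proposition 5.6.** *The canonical RRTA can be learned in polynomial time with at most $2n+K$ equivalence queries and $O(Kn^2+n\log h+K\log(m\kappa))$ membership queries.*

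*Proof.* Keep access words $S$ that are pairwise separated by suffixes $E$, starting with $S=E=\{\epsilon\}$. Fill the table $(S\cup SB)\times E$, move new rows into $S$ until the table is closed, and submit the resulting DFA as a DRTA.

A counterexample either yields a breakpoint by Lemma 4.2, or rounds to a counterexample for the DFA. In the latter case, the binary search of [24] uses $O(\log h)$ queries to find a word $ua\in SB$ and a suffix separating it from the access word with the same row. Add these to $S$ and $E$. Since $|E|\le|S|\le n$, the minimal DRTA is found within $n+K$ rounds, with $O(Kn^2)$ table entries.

It remains to identify the primes. For each residual $\rho=u^{-1}L$, submit the automaton defined like the canonical RRTA, but with all residuals other than $\rho$ as locations. Building it needs only pairwise inclusion tests on the DRTA. Each location accepts a subset of the residual that names it, and every location reached by $u$ is strictly contained in $\rho$. So if $\rho$ is prime, the automaton misses a word of $L$. If $\rho$ is not prime, the automaton contains the canonical RRTA and recognizes $L$. Thus $n$ further equivalence queries suffice. □

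### 5.5 An example

Over one action, let $L$ consist of the words whose $k$-th last delay is less than $\kappa$. It is recognized by a chain of $k+1$ locations, with a loop on the first location and the guard $[0,\kappa)$ on the first edge. For the complement, change that guard to $[\kappa,\infty)$ and make all locations initial. Hence $s=O(k)$ and $b\le k+1$, while $n=2^k$.

The bounds of NRTALearning are at least of order $4^k$ and $32^k$. Algorithm 1 asks $O(k\log k)$ equivalence queries. Given $\nu=2^k$, it asks $O(k^2\log^3k+k\log\kappa)$ membership queries.

## 6 LOWER BOUNDS

We now show that the product $sb$ is unavoidable, even when the target is itself a small RRTA and the hypotheses need not be residual.

### 6.1 The targets

Fix $k\ge4$ and $t\ge4$, and put $d=2kt$. We describe automata over a finite set of symbols. They become NRTAs with one action when the symbols are encoded by consecutive integer delays with point guards.

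Let $\Gamma=([k]\times[d])\cup\{\#\}$. For $w\in\Gamma^*$, let $z_i\in\mathbb F_2^d$ record the parities of the numbers of occurrences of $(i,1),\dots,(i,d)$. Call $w$ *well formed* if $w=y_1\#\cdots y_k\#$ with $y_i\in(\{i\}\times[d])^*$.

A *secret* $\Phi$ consists of linear maps $G_2,\dots,G_k:\mathbb F_2^d\to\mathbb F_2^k$ and $\lambda_1,\dots,\lambda_k:\mathbb F_2^d\to\mathbb F_2$. Put $\gamma(w)=\sum_{i=2}^kG_i(z_i+z_1)$ and
$$L_\Phi=\{w\in\Gamma^*\mid\gamma(w)\ne0\}\ \cup\ \{w\text{ well formed}\mid\lambda_i(z_i)=0\text{ for all }i\}.$$

The map $\gamma$ is additive under concatenation, so each of its $k$ coordinates is tracked by a two-state DFA. The second set has a partial DFA with $2k+1$ states, which stores the block number and one parity bit. Thus $L_\Phi$ is recognized by a disjoint union of $k+1$ partial DFAs with $4k+1$ states in total.

To make this automaton residual, add $d$ new digit symbols and a new symbol $\langle q\rangle$ for each of the $4k+1$ states $q$. Choose a *key* $p$ of $k$ digits. Add a nonaccepting location $\iota$, which becomes the only initial location and copies the outgoing transitions of the former initial states. Add a path of $k$ new nonaccepting locations that reads $p$ from $\iota$. From its end, add a transition on $\langle q\rangle$ to each $q$. Call the result $\mathcal A_{\Phi,p}$. It agrees with $L_\Phi$ on $\Gamma^*$, and every other word that it accepts starts with $p$.

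**Lemma 6.1.** *$\mathcal A_{\Phi,p}$ is an RRTA of size at most $10k^3t$, with constants at most $6k^2t$. Its language has at most $5k2^k$ residuals.*

*Proof.* Each location is the only one reached by some word, namely a prefix of $p$ or a word $p\langle q\rangle$. Hence the automaton is residual. It has $5k+2$ locations and at most $3k^2d+2kd+d+9k+2$ transitions, so its size is at most $5k^2d=10k^3t$. There are $kd+d+4k+2\le6k^2t$ symbols.

Nonempty words over $\Gamma$ reach at most $(2k+2)2^k$ sets of locations. Every other word reaches a singleton or the empty set. The number of residuals is thus at most $(2k+2)2^k+5k+3\le5k2^k$. □

### 6.2 Predictions

Choose $\Phi$ uniformly at random. For a subspace $W\subseteq\mathbb F_2^d$, let $\Phi|_W$ be the restriction of all its maps to $W$. Define the *prediction* $f_W:\Gamma^*\to\{0,1\}$ by three cases.

1. If $z_i+z_1\notin W$ for some $i$, then $f_W(w)=1$.
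2. If all $z_i$ lie in $W$, then $f_W(w)=L_\Phi(w)$.
3. Otherwise all $z_i$ lie in one coset different from $W$, and $f_W(w)=1$ exactly when $\gamma(w)\neq0$.

The prediction depends only on $W$ and $\Phi|_W$.

**Lemma 6.2.** *Fix $W$ and $w\in\Gamma^*$. Conditioned on any value of $\Phi|_W$, the probability that $L_\Phi(w)\ne f_W(w)$ is at most $2^{-k}$.*

*Proof.* Under the conditioning, the maps remain independent, and each takes a uniform value at any fixed vector outside $W$. In case 1, $\gamma(w)$ is therefore uniform in $\mathbb F_2^k$, and an error requires $\gamma(w)=0$. In case 2 there is no error. In case 3, an error requires the $k$ independent uniform bits $\lambda_i(z_i)$ to vanish. □

**Lemma 6.3.** *If $\dim W\le kt$, every NRTA with fewer than $2^{t/3}$ locations disagrees with $f_W$ on some word of $\Gamma^*$.*

*Proof.* Choose a set $X\subseteq[d]$ of $kt$ coordinates whose unit vectors are independent modulo $W$. For $\alpha\subseteq X$, let $\alpha^{(i)}$ list the symbols $(i,x)$ with $x\in\alpha$ in increasing order. For $\alpha,\beta\subseteq X$, put
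$$w(\alpha,\beta)=\alpha^{(1)}\beta^{(1)}\#\cdots\alpha^{(k)}\beta^{(k)}\#.$$
Every $z_i$ of this word is the characteristic vector of the symmetric difference of $\alpha$ and $\beta$, so $\gamma$ vanishes on it. Cases 2 and 3 show that $f_W(w(\alpha,\beta))=1$ exactly when $\alpha=\beta$.

Suppose that the NRTA accepts every $w(\alpha,\alpha)$. For each $\alpha$, fix an accepting path. Record its initial location and its locations after each of the $2k$ segments $\alpha^{(1)},\ \alpha^{(1)}\#,\ \dots,\ \alpha^{(k)},\ \alpha^{(k)}\#$. There are fewer than $2^{t(2k+1)/3}\le2^{kt}$ possible records, so two sets $\alpha\ne\beta$ have the same record. Alternating between their paths gives an accepting path for $w(\alpha,\beta)$, on which $f_W$ is $0$. □

### 6.3 Counting queries

**Theorem 6.4.** *Consider any learner, possibly randomized, whose hypotheses are NRTAs with fewer than $2^{t/3}$ locations. For some target $\mathcal A_{\Phi,p}$ and some teacher, it finishes within $\ell=\lfloor t2^k/16\rfloor$ queries with probability less than $1/10$.*

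*Proof.* Choose $\Phi$ and $p$ uniformly and independently, and fix the random choices of the learner. The teacher keeps a subspace $W$, initially zero. To *probe* a word $w\in\Gamma^*$, it compares $L_\Phi(w)$ with $f_W(w)$. If they differ, the probe is a *surprise*, and the vectors $z_1,\dots,z_k$ of $w$ are adjoined to $W$.

Consider the following game, stopped after $\ell$ queries or at the $t$-th surprise.

- A membership query in $\Gamma^*$ is probed and answered by $L_\Phi$. Every other membership query is answered negatively.
- For a hypothesis $H$, the teacher probes the first word, in a fixed order, on which $H$ and $f_W$ differ. If there is no surprise, it returns this word as a counterexample. Otherwise it repeats the step with the enlarged $W$.

Throughout the game $\dim W\le kt$, so Lemma 6.3 supplies the required words, and no hypothesis is accepted. Each query causes at most one probe that is not a surprise. There are therefore at most $\ell+t\le t2^k/8$ probes.

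Fix a set $P\subseteq[\ell+t]$ of size $t$. We claim that the surprises occur exactly at the probes numbered by $P$ with probability at most $2^{-kt}$. To see this, simulate the game as follows. At a probe outside $P$, use the value $f_W(w)$ without inspecting $\Phi$. At a probe in $P$, use the opposite value, enlarge $W$, and inspect $\Phi$ on the new $W$. If the real surprises are exactly those in $P$, the simulation coincides with the game.

Conditioned on the history of the simulation, $\Phi$ is uniform among the secrets that extend the current $\Phi|_W$. This history determines the next word to be probed. It also determines whether the earlier probes in $P$ were real surprises, because their vectors $z_i$ lie in $W$. By Lemma 6.2, each probe in $P$ is a real surprise with conditional probability at most $2^{-k}$. The claim follows.

By the union bound, the game has $t$ surprises with probability at most
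$$\binom{\ell+t}{t}2^{-kt}\le(e/8)^t<1/50 .$$
The game does not depend on $p$. Hence some membership query starts with $p$ with probability at most $\ell/d^k<1/50$.

Now define a truthful teacher for $\mathcal A_{\Phi,p}$. It follows the game until the $t$-th surprise occurs or a membership query starts with $p$, and from then on it answers correctly in any fixed way. With probability more than $9/10$, it accepts no hypothesis during the first $\ell$ queries. Averaging over the random choices of the learner gives a fixed pair $(\Phi,p)$ with this property. □

In the final theorem, $s,b,n,\kappa$ denote upper bounds on the parameters of the target, and the learner may know them.

**Theorem 6.5 (Near-optimality).** *Let $n\ge b\ge320$, $s\ge40\log^3b$ and $\kappa\ge s^2$. Every deterministic learner whose hypotheses have fewer than $2^{s/(60\log^3b)}$ locations needs*
$$\Omega\bigl(sb/\log^4b+s\log\kappa\bigr)$$
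*queries in the worst case, already over a single action.*

*Proof.* Let $k$ be the largest integer with $5k2^k\le b$, and put $t=\lfloor s/(10k^3)\rfloor$. Then
$$4\le k\le\log b,\qquad 2^k=\Omega(b/\log b),\qquad t\ge\max\{4,\ s/(20\log^3b)\}.$$
By Lemmas 6.1 and 3.2, the targets $\mathcal A_{\Phi,p}$ respect all four bounds. Theorem 6.4 gives the first term.

For the second term, put $u=\lfloor s/2\rfloor$ and $r=\lfloor\kappa/u\rfloor\ge\sqrt\kappa$. For $x_0,\dots,x_{u-1}\in\{0,\dots,r-1\}$, consider the words of length one whose delay lies in $\bigcup_i[ir,ir+x_i]$. These $r^u$ languages have NRTAs of size at most $s$, and at most three residuals each.

An adversary keeps an interval of possible values for every $x_i$. A membership query splits at most one interval, and the adversary retains the larger part. On an equivalence query, it takes an interval with at least two values and splits it as evenly as possible. If $x$ is the least value of the upper part, it returns the delay $ir+x$ and retains the part on which the hypothesis is wrong. Each query leaves at least a third of the remaining languages. Hence at least $u\log_3r=\Omega(s\log\kappa)$ queries are needed.

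The larger of the two terms is at least half of their sum. □

Whenever $4n^2<2^{s/(60\log^3b)}$, Algorithm 1 with $\nu=n$ is one of the learners covered by Theorem 6.5. In this range, Theorems 5.5 and 6.5 determine the query complexity up to a factor polylogarithmic in $sb$. The case $b=n$ shows that, in terms of $s$, $n$ and $\kappa$ alone, the complexity is $s(n+\log\kappa)$ up to polylogarithmic factors.

## 7 CONCLUSION AND DISCUSSION

The canonical RRTA can be learned with a number of equivalence queries nearly linear in the size of the smallest NRTA. The number of membership queries is essentially this size multiplied by the breadth. The guard constants contribute an additive term $s\log\kappa$, and the length of counterexamples plays no role. Much larger nondeterministic hypotheses reduce the total by at most polylogarithmic factors.

The improvement has two costs. Algorithm 1 is effective but not computationally efficient, and its intermediate hypotheses may be polynomially larger than the minimal DRTA. Proposition 5.6 avoids both costs, but remains quadratic in $n$. We leave open how closely a polynomial-time learner can approach Theorem 5.5, and what the exact logarithmic factors are.
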